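# Inductive randomness predictors: eventual domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuously distributed nonconformity scores, an inductive randomness predictor that is never worse than the inductive conformal predictor lowers its p-values by less than $1/(m+1)$, where $m$ is the size of the calibration set. This paper asks how much more can be gained if domination is only required from some $m$ on, almost surely, while validity is kept for every $m$ and every IID distribution. Conformal p-values can then be multiplied by $1-\delta_m$ with $\delta_m$ tending to zero only logarithmically. We find necessary and sufficient conditions on $(\delta_m)$, and they depend on the size of the summary space. With two summaries the known binary predictor is asymptotically optimal, with three the gain can exceed every negative power of $m$, and logarithmic gains start at four. The predictors constructed are deterministic and ignore the order of the calibration set. They serve to delimit what validity under randomness permits and are not proposed for practical use.

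## 1 Introduction

Inductive conformal predictors (ICPs) are valid for all exchangeable data. Vovk (2025b) introduced the wider class of inductive randomness predictors (IRPs), which only have to be valid under randomness, i.e., for IID data, and showed that ICPs are inadmissible in this class. For continuous nonconformity scores, however, his separation IRPs lower a conformal p-value by less than $1/(m+1)$, where $m$ is the number of calibration examples. This is negligible at a fixed significance level, and he asks whether better IRPs exist.

Most earlier results point towards a negative answer. Nouretdinov et al. (2003) and Vovk (2025a) show that randomness predictors can be turned into conformal ones at a limited cost. Hoff (2023) and Tibshirani et al. (2026) prove that suitable conformal predictors minimize the expected size of prediction sets, among predictors with constant coverage and among predictors valid under exchangeability, respectively. All these comparisons are made at a fixed sample size.

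Here we let the calibration set grow and compare predictors along the data stream. (A comparison "from some point on, almost surely" is also used by Vovk and Pavlovic (2016), for a universal prediction system and up to an unspecified constant.) Our question is this: for which sequences $(\delta_m)$ is there an IRP whose p-values are, almost surely and from some $m$ on, at most $1-\delta_m$ times the conformal ones? We call such sequences *attainable*. The question appears to be new, and Table 1 gives the answer.

**Table 1.** Attainable gains.

| Distributions of the scores | Criterion | Example |
|---|---|---|
| on 2 points | see Proposition 2 | the best order is $\sqrt{\ln m/m}$ |
| on 3 points | $\sum_m 1/(m\ln^2\delta_m)<\infty$ | $\exp(-(\ln m)^a)$ iff $a>1/2$ |
| on $L+1\ge4$ points | $\sum_m\delta_m^{1-2/L}/m<\infty$ | $(\ln m)^{-a}$ iff $a>L/(L-2)$ |
| all continuous | $\sum_m\delta_m^\gamma/m<\infty$ for some $\gamma<1$ | $(\ln m)^{-a}$ iff $a>1$ |
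| with square-integrable densities | $\sum_m\delta_m/m<\infty$ | $(\ln m)^{-1}(\ln\ln m)^{-a}$ iff $a>1$ |

Section 2 gives the definitions and the device behind our constructions. An IRP can pay for its gain on an event that is sufficiently likely at each $m$ under every distribution, and yet happens only finitely often. Section 3 shows that this is of no help for binary summaries. Section 4 treats scores with densities, where a near-tie between calibration scores is such an event. In Sect. 5 the summary space is finite, and the problem becomes one about a random walk with an unknown drift. Section 6 shows that arbitrary continuous distributions allow exactly the gains that some finite summary space allows. Section 7 concludes, and all proofs are in Appendix A.

## 2 Inductive randomness predictors and eventual domination

We fix the proper training sequence and an inductive nonconformity measure with values in a Borel set $\mathbf S\subseteq\mathbb R$, the *summary space*. From now on we work with the nonconformity scores only.

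An *aggregating p-variable* is a Borel function $P_m:\mathbf S^{m+1}\to[0,1]$ that is *calibration-invariant* (symmetric in its first $m$ arguments) and *valid*:
$$
Q^{m+1}(P_m\le t)\le t\qquad\text{for all }t\in(0,1)\text{ and all probability measures }Q\text{ on }\mathbf S. \tag{1}
$$
We identify an IRP with a sequence $(P_m)_{m\ge1}$ of aggregating p-variables. The ICP corresponds to
$$
\Pi_m(\alpha_1,\dots,\alpha_{m+1}):=\frac{|\{i\le m+1\mid\alpha_i\ge\alpha_{m+1}\}|}{m+1}.
$$

Domination in the usual sense leaves little room. Suppose that $P_m\le\Pi_m$ everywhere and that $Q$ is continuous. For $t=K/(m+1)$, the event $\{\Pi_m\le t\}$ has probability $t$ and is contained in $\{P_m\le t\}$. By (1) the two events coincide almost surely, and so $P_m>\Pi_m-1/(m+1)$ almost surely.

Now let $\alpha_1,\alpha_2,\dots$ be IID with distribution $Q$. Write $P_m(s):=P_m(\alpha_1,\dots,\alpha_m,s)$ for the p-value of a postulated label with score $s$, and similarly for $\Pi_m(s)$. Throughout, $\delta=(\delta_m)$ is a non-increasing sequence in $(0,1/2]$, and $\epsilon\in(0,1)$ is a fixed bound on the p-values of interest.

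An IRP *gains $\delta$ under $Q$* if, almost surely, for all sufficiently large $m$,
$$
P_m(s)\le(1-\delta_m)\Pi_m(s)\qquad\text{for all }s\in\mathbf S\text{ with }\Pi_m(s)\le\epsilon. \tag{2}
$$
The sequence $\delta$ is *attainable* on a class of distributions if one IRP gains $\delta$ under every $Q$ in the class. Validity (1) is always required for all $Q$, whether in the class or not.

To describe our IRPs, represent the scores as $\alpha_i=q(U_i)$, where $q$ is the quantile function of $Q$ and the $U_i$ are independent and uniform on $(0,1)$. Set $\Pi':=\Pi_m(U_1,\dots,U_{m+1})$, the conformal p-value with ties broken at random. It is used only in the analysis.

A calibration-invariant Borel set $A\subseteq\mathbf S^{m+1}$ is a *$\beta$-alarm* if, under every $Q$, its conditional probability given $\Pi'$ is at least $\beta$. A set that is symmetric in all $m+1$ scores is independent of $\Pi'$. Such a set is therefore a $\beta$-alarm as soon as $Q^{m+1}(A)\ge\beta$ for all $Q$.

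**Proposition 1.** *Let $\kappa>0$, and let $A$ be a $\beta$-alarm with $(1+1/\kappa)\delta_m\le\beta\le1$. Then*
$$
P_m:=\begin{cases}\min\{1,(1+\kappa)\Pi_m\}&\text{on }A\\ (1-\delta_m)\Pi_m&\text{outside }A\end{cases} \tag{3}
$$
*is an aggregating p-variable.*

This is a variant of dividing a p-value by an independent e-value (Ignatiadis et al., 2024). Min et al. (2026) use external randomization to redistribute coverage in a related way. The difficulty in our setting is that the alarm has to be extracted from the unordered data, whatever their distribution.

We fix an arbitrarily small $\kappa>0$. All IRPs constructed below have the form (3). Thus they never exceed $(1+\kappa)\Pi_m$, and they eventually satisfy the inequality in (2) for all $s$, regardless of $\epsilon$.

*Remark.* Without calibration-invariance our question would be trivial. The event $\{\alpha_1\le\dots\le\alpha_r\}$, $r\le m$, has conditional probability at least $1/r!$ given $\Pi'$. Using it in (3) with $r\to\infty$ slowly, we would gain any $\delta_m\to0$ under any $Q$ other than a point mass.

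## 3 Binary IRPs

Let $\mathbf S=\{0,1\}$, and let $K$ be the number of 1s among the calibration scores. The *binary IRP* of Vovk (2025b, Sect. 3) has $P_m(0)=1$ and
$$
P_m(1)=\max_{q\in[0,1]}qG_q(K), \tag{4}
$$
where $G_q$ is the binomial distribution function with parameters $m$ and $q$. The next proposition says that passing to eventual domination does not improve even the leading constant of its gain. Recall that a set is *meagre* if it is a countable union of nowhere dense sets.

**Proposition 2.** *For $p=Q(\{1\})\in(0,1)$, set*
$$
\Delta:=\liminf_{m\to\infty}\frac{\Pi_m(1)-P_m(1)}{\sqrt{p(1-p)\ln m/m}}.
$$
*The binary IRP has $\Delta\ge1$ almost surely for every $p$. Any IRP has $\Delta\le1$ almost surely for every $p$ outside a meagre set.*

The proof is in Sect. A.5. It follows that $\delta_m=c\sqrt{\ln m/m}$ is attainable on the class $p\in(0,1)$ if $c^2<(1-\epsilon)/\epsilon$, and is not attainable if $c^2>(1-\epsilon)/\epsilon$.

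## 4 Birthday IRPs

Let $\mathbf S=[0,1]$. By *block $k$* we mean the set of $m$ with $2^k\le m<2^{k+1}$. In block $k$, split $[0,1]$ into
$$
T_k:=\left\lfloor\frac{4^k}{32\beta_k}\right\rfloor,\qquad\text{where }\beta_k:=(1+1/\kappa)\delta_{2^k},
$$
intervals of equal length, called cells. The *birthday IRP* is (3) with the alarm "two calibration scores lie in the same cell". In blocks with $k<2$ or $\beta_k>1/2$ it coincides with the ICP.

No distribution can avoid this alarm, since coincidences are least likely when the cells are equiprobable. On the other hand, a coincidence lasts until the end of the block. The chance of meeting one anywhere in the block is therefore of the same order as the chance at a single $m$.

**Proposition 3.** *If $\sum_m\delta_m/m<\infty$, the birthday IRP is an IRP and gains $\delta$ under every $Q$ with a square-integrable density. If $\sum_m\delta_m/m=\infty$, no IRP gains $\delta$ under any continuous $Q$.*

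The proof is in Sect. A.3. The second statement also covers IRPs designed for one known $Q$.

**Example.** Take $\delta_m=(\ln m)^{-2}$ for large $m$, a significance level $t\in(0,1)$, and $Q$ with a square-integrable density. From some $m$ on, the prediction set of the birthday IRP is
$$
\{s\mid\Pi_m(s)>t/(1-\delta_m)\}.
$$
Its endpoint lies about $tm/\ln^2m$ calibration scores below the conformal endpoint. A separation IRP moves the endpoint by at most one.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_s|\Pi_m(s)-Q([s,1])|=O(\sqrt{\ln m/m})$ almost surely. Hence the probability of error given the calibration set is $t+(1+o(1))t\delta_m$. The prediction sets are eventually smaller even than the oracle set $\{s\mid Q([s,1])>t\}$. So a predictor that is valid for every $m$ and $Q$ can undercover, from some point on, along almost every data stream.

## 5 Ternary and general discrete IRPs

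Let $\mathbf S=\{0,\dots,L\}$. Ties are now unavoidable, and the only information available to an alarm is the vector of counts. For $x\in(0,1/2]$ set
$$
\psi_L(x):=\begin{cases}(\ln(1/x))^{-1/2}&\text{if }L=1\\ (\ln(1/x))^{-2}&\text{if }L=2\\ x^{1-2/L}&\text{if }L\ge3.\end{cases}
$$

**Proposition 4.** *Let $L\ge2$. The sequence $\delta$ is attainable on the class of all distributions with support $\{0,\dots,L\}$ if and only if*
$$
\sum_m\frac{\psi_L(\delta_m)}m<\infty. \tag{5}
$$

The idea of the proof (Sect. A.7) is that the counts perform a random walk in $\mathbb Z^L$ whose drift is unknown. The alarm is a union of small traps. They are spread densely enough to hold the walk with probability of order $\delta_m$ at time $m$, whatever the drift. The value $\psi_L(\delta_m)$ is the order of the smallest possible probability of entering a trap during a block.

For $L\ge3$, (5) is the series in the test of Dvoretzky and Erdős (1951) for a centred walk to leave for good the balls of radius $\delta_m^{1/L}\sqrt m$ around the origin. Proposition 4 says that not knowing the drift costs nothing, and that no shape or motion of the traps does better than balls.

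The ternary case is different. The planar test of Spitzer (1958) would suggest $1/\ln(1/\delta_m)$, which is never summable in the sense of (5) for gains of polynomial or larger size. The correct term is its square. The second logarithm comes from placing the traps far apart and moving them during the block.

## 6 Arbitrary continuous distributions

We return to $\mathbf S=[0,1]$. Under a singular distribution the birthday alarm may never fall silent. We can instead cut $[0,1]$ into $L+1$ pieces and use the alarms of Sect. 5. Nothing better is possible.

**Proposition 5.** *The sequence $\delta$ is attainable on the class of all continuous distributions on $[0,1]$ if and only if*
$$
\sum_m\frac{\delta_m^\gamma}m<\infty\qquad\text{for some }\gamma\in(0,1). \tag{6}
$$
*In this case it is attainable on the class of all distributions with infinite support.*

For example, $\delta_m=(\ln m)^{-1}(\ln\ln m)^{-2}$ is attainable for square-integrable densities but not for all continuous distributions.

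The proof (Sect. A.8) uses Ramsey's theorem to find continuous distributions under which a given IRP behaves, for a long time, as if the summary space were finite. Using Ramsey's theorem to deprive a procedure of numerical information is a standard idea; see, e.g., Moran et al. (1985).

## 7 Conclusion

Once there are at least three summaries, IRPs can eventually dominate ICPs by far more than the $1/(m+1)$ of separation IRPs or the $\sqrt{\ln m/m}$ of binary IRPs. As with Hodges's superefficient estimator, the improvement is not uniform. The time from which it holds is random and depends on $Q$, and no improvement in expected efficiency is claimed.

Two questions are left open. The class of all absolutely continuous distributions lies between the classes in Propositions 3 and 5, and we do not know its criterion. Besides, our negative results for finite summary spaces hold outside a meagre set of distributions, and it would be natural to have them outside a Lebesgue null set as well.

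## A Proofs and complements

The letters $c$ and $C$ denote positive constants that may change from line to line. We often use Cauchy's condensation test: for non-increasing $a_m>0$, the series $\sum_ma_m/m$ and $\sum_ka_{2^k}$ converge or diverge together.

### A.1 Proof of Proposition 1

Fix $Q$ and $t\in(0,1)$, and set $t_-:=t/(1+\kappa)$ and $t_+:=t/(1-\delta_m)$. Since $\Pi'\le\Pi_m$,
$$
\{P_m\le t\}\subseteq\{\Pi'\le t_-\}\cup\bigl(\{t_-<\Pi'\le t_+\}\setminus A\bigr).
$$
The probability of the right-hand side is at most
$$
\beta\,\mathbb P(\Pi'\le t_-)+(1-\beta)\,\mathbb P(\Pi'\le t_+)\le t\left(\frac\beta{1+\kappa}+\frac{1-\beta}{1-\delta_m}\right).
$$
As $\beta\ge\delta_m$, we have $(1-\beta)/(1-\delta_m)\le1-\beta+\delta_m$. So the bracket is at most $1+\delta_m-\beta\kappa/(1+\kappa)\le1$. ∎

### A.2 Symmetric events

**Lemma 6.** *Let the scores be IID, and for each $m$ let $E_m$ be an event depending symmetrically on $\alpha_1,\dots,\alpha_m$. Let $h_k$ be the probability that $E_m$ happens for some $m$ in block $k$. If $\sum_kh_k=\infty$, then almost surely infinitely many $E_m$ happen.*

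*Proof.* We use a standard covariance bound (cf. Dembo et al., 2001). Let $I_k$ be the indicator of the event defining $h_k$, and let $j<k$. Split the first $2^k$ scores into $2^{k-j-1}$ consecutive groups of size $2^{j+1}$. Let $\bar I_j$ be the average of the independent copies of $I_j$ computed from these groups. Since $I_k$ is invariant under permutations of the first $2^k$ scores,
$$
\operatorname{cov}(I_j,I_k)=\operatorname{cov}(\bar I_j,I_k)\le2^{-(k-j-1)/2}\sqrt{h_jh_k}.
$$
Using $\sqrt{h_jh_k}\le(h_j+h_k)/2$, we get $\operatorname{var}\sum_{k\le N}I_k\le C\sum_{k\le N}h_k$. By Chebyshev's inequality $\sum_{k\le N}I_k\to\infty$ in probability, and by monotonicity almost surely. ∎

Given an IRP, let the *failure set* $F_m\subseteq\mathbf S^m$ consist of the calibration sequences for which (2) is false. It is symmetric. As a projection of a Borel set it is analytic, so it is universally measurable and has the Baire property (Kechris, 1995, Sect. 21). The IRP gains $\delta$ under $Q$ if and only if almost surely only finitely many $F_m$ happen.

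For continuous $Q$ and $m\ge1/\epsilon$,
$$
Q^m(F_m)\ge\epsilon\delta_m/2. \tag{7}
$$
Indeed, let $t:=\lfloor\epsilon(m+1)\rfloor/(m+1)\in[\epsilon/2,\epsilon]$. The event $\{\Pi_m\le t\}$ has probability $t$ and is covered by $F_m\times\mathbf S$ and $\{P_m\le(1-\delta_m)t\}$. By (1), $t\le Q^m(F_m)+(1-\delta_m)t$.

### A.3 Proof of Proposition 3

If $\sum_m\delta_m/m=\infty$, the claim follows from (7) and Lemma 6.

Suppose the series converges, so that $\sum_k\beta_k<\infty$. Let $m$ be in a block with $k\ge2$ and $\beta_k\le1/2$. We first check that the birthday event is a $\beta_k$-alarm.

Condition on $U_{m+1}$ and on the set $\{i\le m\mid U_i>U_{m+1}\}$, which determines $\Pi'$. The calibration scores then form two groups, each of them IID, and one group has at least $n:=2^{k-1}$ members. By Maclaurin's inequality, the probability that $n$ IID scores occupy distinct cells is largest for equiprobable cells. It is therefore at most
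$$
\exp\left(-\frac{n(n-1)}{2T_k}\right)\le\exp\left(-\frac{4^k}{16T_k}\right)\le\mathrm e^{-2\beta_k}\le1-\beta_k.
$$
So Proposition 1 applies.

Now let $Q$ have a density $f\in L^2$. By the Cauchy–Schwarz inequality, two given scores share a cell with probability at most $\|f\|_2^2/T_k$. An alarm in block $k$ requires such a pair among the first $2^{k+1}$ scores. Its probability is at most
$$
2\cdot4^k\|f\|_2^2/T_k\le128\|f\|_2^2\beta_k.
$$
By the Borel–Cantelli lemma there are almost surely only finitely many alarms. ∎

### A.4 A lower bound for hitting probabilities

For $\theta\in\mathbb R^L$ set $\theta_0:=1-\theta_1-\dots-\theta_L$, and let $\Theta_\eta:=\{\theta\mid\theta_0,\dots,\theta_L\ge\eta\}$. Under $\mathbb P_\theta$, $\theta\in\Theta_0$, the scores are IID and take the value $i$ with probability $\theta_i$. Let $X_n\in\mathbb Z^L$ be the vector of counts of $1,\dots,L$ among the first $n$ scores. We use the maximum norm, and all cubes have non-empty interior.

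For $\eta>0$, $\theta\in\Theta_\eta$, $n\ge1$, and every integer point $x\in n\Theta_0$,
$$
cn^{-L/2}\mathrm e^{-C|x-n\theta|^2/n}\le\mathbb P_\theta(X_n=x)\le Cn^{-L/2}\mathrm e^{-c|x-n\theta|^2/n}, \tag{8}
$$
with constants depending only on $L$ and $\eta$. The upper bound trivially extends to all $x\in\mathbb Z^L$.

To check (8), set $x_0:=n-x_1-\dots-x_L$. By Stirling's formula the probability is within constant factors of
$$
\Bigl(n\Big/\prod_{i=0}^L(x_i+1)\Bigr)^{1/2}\mathrm e^{-nD},
$$
where $D$ is the Kullback–Leibler divergence of $x/n$ from $\theta$. Pinsker's inequality and the $\chi^2$ bound give $2|x/n-\theta|^2\le D\le C|x/n-\theta|^2$. The square root is always at least $cn^{-L/2}$, and it is at most $Cn^{-L/2}$ when $|x/n-\theta|\le\eta/(2L)$. For the remaining $x$, the factor $\mathrm e^{-nD/2}$ absorbs any power of $n$.

We will also use the function
$$
g(a,T):=\sum_{t=0}^{\lfloor T\rfloor}\min\{1,(a/t)^{L/2}\},
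$$
in which the term for $t=0$ is 1.

**Lemma 7.** *Let $L\ge1$, and let $V$ be a closed cube in the interior of $\Theta_0$. There are $c>0$ and $M_0$, depending only on $V$, with the following property. Let $M\ge M_0$ be an integer and $\beta\in[1/M,1/2]$. Suppose that sets $B_m\subseteq\mathbb Z^L$, $M\le m<2M$, satisfy $\mathbb P_\theta(X_m\in B_m)\ge\beta$ for all $\theta\in V$. Then*
$$
h(\theta):=\mathbb P_\theta\bigl(X_m\in B_m\text{ for some }m\in[M,2M)\bigr)
$$
*satisfies $\int_Vh(\theta)\,\mathrm d\theta\ge c\,\psi_L(\beta)$.*

*Proof.* We first show that the sets $B_m$ are well spread, and then apply the second-moment method (cf. Benjamini et al., 1995).

For $y\in\mathbb Z^L$ set
$$
D_y:=M^{-1/2}(y+[0,1)^L),\qquad\rho_{m,y}:=M^{-L/2}|B_m\cap mD_y|\le3^L,
$$
and let $Y:=\{y\mid D_y\subseteq V\}$. Call $z\in\mathbb Z^L$ *central* if $z/\sqrt M$ lies in the cube concentric with $V$ and of half its side. There are at least $cM^{L/2}$ central points.

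For central $z$, the hypothesis at $\theta=z/\sqrt M$ and (8) give $\beta\le C\sum_y\rho_{m,y}\mathrm e^{-c|y-z|^2}$. Let $R\ge1$ be a sufficiently large constant multiple of $\sqrt{\ln(1/\beta)}$. The terms with $|y-z|>R$ then contribute at most $\beta/2$, so
$$
\sum_{y:\,|y-z|\le R}\rho_{m,y}\mathrm e^{-c|y-z|^2}\ge c\beta. \tag{9}
$$
Since $R=O(\sqrt{\ln M})$, all $y$ in this sum belong to $Y$ when $M_0$ is large.

Next we choose subsets $B_{m,y}\subseteq B_m\cap mD_y$ for $y\in Y$. Denote their sizes by $b_{m,y}$ and set
$$
\Sigma_y:=\sum_{m:\,b_{m,y}>0}b_{m,y}^{1-2/L}.
$$

If $L\ge3$, keep all points. Raise (9) to the power $\gamma:=1-2/L$, use the subadditivity of $x\mapsto x^\gamma$, and sum over the central $z$. This gives $\sum_{y\in Y}\rho_{m,y}^\gamma\ge cM^{L/2}\beta^\gamma$ for each $m$. Since $b_{m,y}^\gamma=M^{L/2-1}\rho_{m,y}^\gamma$,
$$
\sum_{y\in Y}\Sigma_y\ge cM^L\beta^{1-2/L}. \tag{10}
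$$

If $L\le2$, then by (9) there is a constant $c_0>0$ such that, for each $m$, every central $z$ is within distance $R$ of some $y$ with $\rho_{m,y}\ge c_0\beta$. For each $m$ there are thus at least $cM^{L/2}R^{-L}$ such $y\in Y$. For these pairs $(m,y)$ keep one point if $L=1$, and $\lceil c_0\beta M\rceil$ points if $L=2$. For the other pairs keep none. Each term of $\Sigma_y$ equals 1, so
$$
\sum_{y\in Y}\Sigma_y\ge cM^{1+L/2}R^{-L}. \tag{11}
$$

Now fix $y\in Y$ with $\Sigma_y>0$, and fix $\theta\in D_y$. Write $b_m:=b_{m,y}$ and $a_m:=b_m^{2/L}$, and set
$$
Z:=\sum_{m:\,b_m>0}a_m^{-1}1\{X_m\in B_{m,y}\}.
$$
The points of $mD_y$ are within $2\sqrt M$ of $m\theta$, so (8) gives $\mathbb E_\theta Z\ge cM^{-L/2}\Sigma_y$. For $0<b_{m'}\le b_m$, (8) and the independence of increments give
$$
\mathbb P_\theta(X_m\in B_{m,y},\,X_{m'}\in B_{m',y})\le CM^{-L/2}\,b_{m'}\min\{1,\,b_m|m-m'|^{-L/2}\}.
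$$
Moreover $b_{m'}/a_{m'}\le b_m/a_m$, because either $L\ge3$ or all non-zero $b_m$ are equal. Hence
$$
\mathbb E_\theta Z^2\le CM^{-L/2}\sum_{m:\,b_m>0}\frac{b_m}{a_m}\cdot\frac{g(a_m,M)}{a_m}\le CM^{-L/2}\,\Sigma_y\,W,
$$
where $W:=\sqrt M$ if $L=1$, $W:=\ln(1/\beta)$ if $L=2$, and $W:=1$ if $L\ge3$. Therefore
$$
h(\theta)\ge\frac{(\mathbb E_\theta Z)^2}{\mathbb E_\theta Z^2}\ge cM^{-L/2}\,\Sigma_y/W.
$$
Each $D_y$ has volume $M^{-L/2}$, so $\int_Vh\ge cM^{-L}W^{-1}\sum_{y\in Y}\Sigma_y$. By (10) and (11), this is at least $c\,\psi_L(\beta)$ in all three cases. ∎

**Corollary 8.** *Let $O\subseteq\Theta_0$ be open in $\mathbb R^L$, and let $B_m\subseteq\mathbb Z^L$. Let $\mathcal K$ be a set of positive integers, and let $\beta_k\in[2^{-k},1/2]$, $k\in\mathcal K$, satisfy $\sum_{k\in\mathcal K}\psi_L(\beta_k)=\infty$. Suppose that, for each closed cube $V\subseteq O$ and all sufficiently large $k\in\mathcal K$,*
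$$
\mathbb P_\theta(X_m\in B_m)\ge\beta_k\qquad\text{for all }\theta\in V\text{ and all }m\text{ in block }k.
$$
*Then, for every $\theta\in O$ outside a meagre set, $\mathbb P_\theta$-almost surely $X_m\in B_m$ infinitely often.*

*Proof.* The probability $h_k(\theta)$ of a hit in block $k$ is a polynomial in $\theta$. So the set $\{\theta\in O\mid\sum_kh_k(\theta)\le N\}$ is closed in $O$ for each $N$. By Lemma 7 it contains no cube, and hence it is nowhere dense. Outside the union of these sets, Lemma 6 applies. ∎

### A.5 Proof of Proposition 2

Set $\lambda_m:=\sqrt{\ln m/m}$, $\sigma(p):=\sqrt{p(1-p)}$, and $\hat p:=\Pi_m(1)=(K+1)/(m+1)$. Almost surely $\hat p\to p$.

For the first statement, fix $a\in(0,1)$ and set $q_0:=\hat p-a\sigma(p)\lambda_m$. By (4) it suffices to show that, for large $m$, $qG_q(K)\le q_0$ for all $q$.

- For $q\le q_0$ this is obvious.
- For $q>\hat p+\lambda_m$, Hoeffding's inequality gives $G_q(K)\le m^{-2}\le q_0$.
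- For the remaining $q$, monotonicity in $q$ and the Berry–Esseen theorem give
$$
1-G_q(K)\ge1-G_{q_0}(K)\ge1-\Phi\bigl((a+o(1))\sqrt{\ln m}\bigr)-O(m^{-1/2})=m^{-a^2/2+o(1)},
$$
where $\Phi$ is the standard normal distribution function. This is of larger order than $\lambda_m$. Since $q\le q_0+O(\lambda_m)$, again $qG_q(K)\le q_0$.

For the second statement, take any IRP, fix $a>b>1$, and let $B_m$ be the set of $K$ for which $P_m(1)>\hat p-a\sigma(\hat p)\lambda_m$. The following estimates are uniform over $p$ in a closed interval $V\subset(0,1)$. By Bernstein's inequality, $|\hat p-p|\le b\sigma(p)\lambda_m$ except with probability at most $m^{-b^2/2+o(1)}=o(\lambda_m)$. If this inequality holds and $K\notin B_m$, then $P_m(1)\le p(1-c\lambda_m)$ for large $m$.

The test score equals 1 with probability $p$, independently of $K$. So (1) yields
$$
p\bigl(1-\mathbb P_p(K\in B_m)-o(\lambda_m)\bigr)\le p(1-c\lambda_m).
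$$
Thus $\mathbb P_p(K\in B_m)\ge c\lambda_m/2\ge2^{-k}$ in all sufficiently late blocks $k$. Since $\sum_k\psi_1(2^{-k})=\infty$, Corollary 8 shows that $\Delta\le a$ almost surely for all $p$ outside a meagre set. It remains to let $a\downarrow1$ along a sequence. ∎

### A.6 Construction of the traps

**Lemma 9.** *For $L\ge2$ and $\eta>0$ there are $\beta^*\in(0,1/2]$ and $C^*$ with the following property. For every integer $M\ge1$ and every $\beta\in[M^{-1/4},\beta^*]$ there are sets $B_n\subseteq\mathbb Z^L$, $M<n\le2M$, such that:*

*(a) $\mathbb P_\theta(X_n\in B_n)\ge\beta$ for all these $n$ and all $\theta\in\Theta_\eta$;*

*(b) for all $\theta\in\Theta_0$, the probability that $X_n$ is within distance 1 of $B_n$ for some $n\in(M,2M]$ is at most $C^*\psi_L(\beta)$.*

*Proof.* We take $\beta^*$ small, which also makes $M\ge\beta^{-4}$ large. With a large constant $C_1$ and a small constant $c_1$, set
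$$
\begin{aligned}
R&:=1,& r&:=C_1\beta^{1/L}\sqrt M&&\text{if }L\ge3,\\
R&:=\lfloor c_1\sqrt{\ln(1/\beta)}\rfloor,& r&:=\beta^{1/4}\sqrt M&&\text{if }L=2.
\end{aligned}
$$
For small $\beta^*$ we have $R\ge1$ and $M^{1/3}\le r\le\sqrt M$.

Split $(M,2M]$ into $R^L$ intervals, each containing at most $T:=\lceil M/R^L\rceil$ integers. Match these intervals with the $R^L$ cosets of $R\mathbb Z^L$ in $\mathbb Z^L$. For $n$ in a given interval, let $\Lambda_n$ be the corresponding coset multiplied by $M^{-1/2}$, and set
$$
B_n:=\{x\in\mathbb Z^L\cap n\Theta_{\eta/2}\mid|x-nu|\le r\text{ for some }u\in\Lambda_n\}.
$$

To prove (a), take $u\in\Lambda_n$ with $|u-\theta|\le R/\sqrt M$. There are at least $r^L$ integer points within distance $r$ of $nu$. They are within $3R\sqrt M$ of $n\theta$, and so belong to $B_n$ when $M$ is large. By (8),
$$
\mathbb P_\theta(X_n\in B_n)\ge c(r/\sqrt M)^L\mathrm e^{-CR^2},
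$$
where $c$ and $C$ do not depend on $C_1$ or $c_1$. For $L\ge3$ this is at least $\beta$ if $C_1$ is large. For $L=2$ it is at least $c\beta^{3/4}\ge\beta$ if $Cc_1^2\le1/4$ and $\beta^*$ is small.

To prove (b), suppose first that $\theta\notin\Theta_{\eta/4}$. The event in (b) then requires a symbol of probability below $\eta/4$ to have frequency at least $3\eta/8$. By Hoeffding's inequality its probability is at most $M\mathrm e^{-cM}\le CM^{-1/4}\le C\beta\le C\psi_L(\beta)$.

Now let $\theta\in\Theta_{\eta/4}$. Fix $u\in M^{-1/2}\mathbb Z^L$, and set $v:=\sqrt M|u-\theta|$ and $T':=T/(1+v)^2$. For integers $0\le t\le T'$ we have $|tu-t\theta|\le\sqrt t$, and therefore
$$
\mathbb P_\theta(|X_t-tu|\le2Lr)\ge c\min\{1,(r^2/t)^{L/2}\}. \tag{12}
$$
Indeed, for $t\le r^2$ this follows from Chebyshev's inequality. For $t>r^2$ it follows from (8), applied to the integer points within distance $r$ of $tu$. These points are within $2\sqrt t$ of $t\theta$, and they lie in $t\Theta_0$ because $t$ is large.

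The point $u$ belongs to $\Lambda_n$ during exactly one of our intervals. Let $\tau$ be the first $n$ in that interval with $|X_n-nu|\le r+1$, and let $\tau:=\infty$ if there is none. Let $N$ be the number of $n$ with $|X_n-nu|\le(2L+2)r$ among the $2T$ consecutive times starting from the beginning of the interval.

These times lie in $(M,3M]$ and $r\le\sqrt M$, so (8) gives
$$
\mathbb E_\theta N\le CT(r/\sqrt M)^L\mathrm e^{-cv^2}.
$$
On the other hand, the strong Markov property at $\tau$ and (12) give
$$
\mathbb E_\theta N\ge c\,\mathbb P_\theta(\tau<\infty)\,g(r^2,T')\ge c\,\mathbb P_\theta(\tau<\infty)\,\frac{g(r^2,T)}{2(1+v)^2}.
$$
The last step uses that the terms of $g$ are non-increasing. The sum of $(1+v)^2\mathrm e^{-cv^2}$ over all $u$ is bounded uniformly in $\theta$. So the probability in (b) is at most
$$
C\,\frac{T(r/\sqrt M)^L}{g(r^2,T)}. \tag{13}
$$

If $L\ge3$, then $T=M$ and $g(r^2,T)\ge r^2$. Hence (13) is at most $C(r/\sqrt M)^{L-2}\le C\beta^{1-2/L}$.

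If $L=2$, then $T\le2M/R^2$, and $T/r^2\ge\beta^{-1/4}$ for small $\beta^*$. Hence $g(r^2,T)\ge r^2\ln(T/r^2)\ge\frac14r^2\ln(1/\beta)$, and (13) is at most $C/(R^2\ln(1/\beta))\le C\psi_2(\beta)$. ∎

### A.7 Proof of and complement to Proposition 4

The "if" part is a special case of the following statement, which holds for any summary space.

**Proposition 4′.** *If (5) holds for some $L\ge2$, then $\delta$ is attainable on the class of all distributions whose support has at least $L+1$ points.*

*Proof.* Enumerate the pairs $(\pi_j,\eta_j)$, $j\ge1$, where $\eta_j>0$ is rational and $\pi_j:\mathbf S\to\{0,\dots,L\}$ counts how many of $L$ given rational thresholds a score exceeds. Let $\theta^j(Q)$ be the image of $Q$ under $\pi_j$, and let $X_n^j$ be the corresponding vector of counts. For each $Q$ in our class there is $j$ with $\theta^j(Q)\in\Theta_{3\eta_j}$.

Set $\beta_k:=\max\{(1+1/\kappa)\delta_{2^k},\,2^{-k/4}\}$. By (5) and $L\ge2$, we have $\beta_k\to0$ and the series $\sum_k\psi_L(\beta_k)$, taken over large $k$, converges. Let $\beta_j^*$ and $C_j^*$ be the constants of Lemma 9 for $\eta_j$. Choose $k_1<k_2<\cdots$ so that
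$$
\beta_{k_j}\le\beta_j^*,\qquad\exp(-2^{k_j+1}\eta_j^2)\le2^{-j-1},\qquad C_j^*\sum_{k\ge k_j}\psi_L(\beta_k)\le2^{-j}. \tag{14}
$$
Call $j$ *active* in block $k$ if $k\ge k_j$. For active $j$, let $B_n^j$ be the sets given by Lemma 9 for $\eta_j$, $M=2^k$, and $\beta=\beta_k$.

Before block $k_1$ we use the ICP. For $m$ in a block $k\ge k_1$, set $n:=m+1$ and use (3) with the alarm $A_n\subseteq\mathbf S^n$ that is raised in either of two cases:

1. $X_n^j\in B_n^j$ for some active $j$;
2. $X_n^j/n\notin\Theta_{2\eta_j}$ for all active $j$.

This set is symmetric in all $n$ scores. Take any $Q$. If $\theta^j(Q)\in\Theta_{\eta_j}$ for some active $j$, case 1 has probability at least $\beta_k$ by Lemma 9(a). Otherwise, by Hoeffding's inequality and (14), case 2 has probability at least $1-\sum_j2^{-j-1}\ge1/2\ge\beta_k$. So $A_n$ is a $\beta_k$-alarm, and we have defined an IRP.

Now let $Q$ be in our class. Replacing $\alpha_n$ by an arbitrary $s$ moves each $X_n^j$ by at most 1. By Lemma 9(b), the last inequality in (14), and the Borel–Cantelli lemma, almost surely only finitely many blocks contain an $m$ for which case 1 holds for some $s$.

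Finally, take $j$ with $\theta^j(Q)\in\Theta_{3\eta_j}$. It is eventually active, so by the strong law of large numbers case 2 eventually fails for all $s$. Hence (2) holds from some $m$ on. ∎

For the "only if" part of Proposition 4, suppose that (5) fails and take any IRP on $\{0,\dots,L\}$. Set $d_k:=\delta_{2^{k+1}}$ and $\mathcal K:=\{k\ge3\mid d_k\ge2^{-k/4}\}$. Since $\sum_{k\ge4}\psi_L(2^{-k/4})<\infty$ for $L\ge2$, and $\psi_L(x/4)\ge c\,\psi_L(x)$,
$$
\sum_{k\in\mathcal K}\psi_L(d_k/4)=\infty.
$$

Let $O$ be the part of the interior of $\Theta_0$ where $p:=\theta_L<\epsilon/2$, and let $V\subseteq O$ be a closed cube. Take a large $k\in\mathcal K$, an $m$ in block $k$, and $\theta\in V$. By Hoeffding's inequality,
$$
\Pi_m(L)\le p(1+d_k/2)
$$
except with probability at most $\exp(-c2^kd_k^2)\le d_k/4$. If this inequality holds, then $\Pi_m(L)\le\epsilon$. If moreover $F_m$ does not happen, then
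$$
P_m(L)\le(1-d_k)\,p\,(1+d_k/2)\le p(1-d_k/2).
$$
The test score equals $L$ with probability $p$, independently of the calibration scores. So (1) gives
$$
p\bigl(1-d_k/4-\mathbb P_\theta(F_m)\bigr)\le p(1-d_k/2),
$$
that is, $\mathbb P_\theta(F_m)\ge d_k/4$.

Being symmetric, $F_m$ has the form $\{X_m\in B_m\}$. By Corollary 8 with $\beta_k=d_k/4$, the IRP fails to gain $\delta$ for every $\theta\in O$ outside a meagre set. ∎

### A.8 Proof of Proposition 5

If (6) holds, apply Proposition 4′ with $L\ge3$ so large that $1-2/L\ge\gamma$.

The converse uses two classical theorems.

- **Mycielski's theorem** (Kechris, 1995, Theorem 19.1). Given meagre sets $N_m\subseteq[0,1]^m$, $m\ge1$, there is a Cantor set $\mathbf C\subseteq[0,1]$ such that, for every $m$, no $m$-tuple of distinct points of $\mathbf C$ belongs to $N_m$.
- **The product Ramsey theorem** (Graham et al., 1990, Sect. 5.1). Let $x_0,\dots,x_L$ and $T$ be given, and let $S_0,\dots,S_L$ be sufficiently large finite sets. For every two-colouring of the ways of choosing an $x_i$-element subset of each $S_i$, there are $T$-element subsets $S_i'\subseteq S_i$ within which all such choices have the same colour.

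Suppose that (6) fails, and take any IRP. Each failure set $F_m$ differs from an open set $O_m$ by a meagre set. Apply Mycielski's theorem to $N_m:=(F_m\triangle O_m)\cup\partial O_m$. On the tuples of distinct points of the resulting Cantor set $\mathbf C$, the indicator of each $F_m$ is locally constant.

Let $\mathcal Q$ be the set of continuous distributions on $\mathbf C$ with the weak topology. It is a non-empty $G_\delta$ subset of a compact metrizable space, since having an atom of mass at least $1/j$ is a closed condition. Hence Baire's theorem holds in $\mathcal Q$.

Let $h_k(Q)$ be the probability that $F_m$ happens for some $m$ in block $k$. The boundary of this event in $\mathbf C^{2^{k+1}}$ consists of tuples with a repeated point, and so it is null under every $Q\in\mathcal Q$. Therefore $h_k$ is continuous on $\mathcal Q$, and the sets
$$
\mathcal Q_N:=\Bigl\{Q\in\mathcal Q\Bigm|\sum_kh_k(Q)>N\Bigr\}
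$$
are open. It suffices to show that they are dense. Baire's theorem then gives $Q\in\mathcal Q$ with $\sum_kh_k(Q)=\infty$, and by Lemma 6 the IRP does not gain $\delta$ under $Q$.

Fix $N$ and a non-empty open set $\mathcal O\subseteq\mathcal Q$. There are a partition of $\mathbf C$ into non-empty clopen sets $\mathbf C_0,\dots,\mathbf C_L$ with $L\ge3$, and a closed cube $V$ in the interior of $\Theta_0$, such that
$$
Q\in\mathcal Q,\quad(Q(\mathbf C_1),\dots,Q(\mathbf C_L))\in V\quad\Longrightarrow\quad Q\in\mathcal O.
$$
To see this, take pieces of small diameter and a small cube close to the vector of masses that some element of $\mathcal O$ gives them.

Let $c$ and $M_0$ be the constants of Lemma 7 for $V$, and set $\beta_k:=\epsilon\delta_{2^{k+1}}/4$. Since (6) fails, $\sum_k\psi_L(\beta_k)=\infty$, and the terms with $\beta_k<2^{-k}$ have a finite sum. So there is a finite set $\mathcal K$ of indices $k$, each with $2^k\ge\max\{M_0,1/\epsilon\}$ and $\beta_k\ge2^{-k}$, such that
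$$
c\sum_{k\in\mathcal K}\psi_L(\beta_k)>N+1. \tag{15}
$$
Set $n:=2^{\max\mathcal K+1}$. Take $T\ge n$ so large that $n^2/T\le\beta_k$ for all $k\in\mathcal K$ and $|\mathcal K|n^2/T\le1$.

Start from large finite subsets of the $\mathbf C_i$, and apply the product Ramsey theorem successively for all count vectors with total at most $n$. We obtain $T$-element sets $S_i'\subseteq\mathbf C_i$ with the following property. For $m\le n$, whether an $m$-tuple of distinct points of $\bigcup_iS_i'$ belongs to $F_m$ depends only on how many of its points lie in each $S_i'$. Let $B_m\subseteq\mathbb Z^L$ be the set of count vectors for which it does.

Surround the points of $\bigcup_iS_i'$ by disjoint clopen neighbourhoods, each inside its $\mathbf C_i$. Make them so small that moving the points of any of these finitely many tuples within their neighbourhoods does not affect membership in $F_m$. This is possible by local constancy. For $\theta\in V$, let $Q_\theta$ be a continuous distribution giving mass $\theta_i/T$ to each neighbourhood inside $\mathbf C_i$. Then $Q_\theta\in\mathcal O$.

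Let $X_m$ count the visits of the first $m$ scores to $\mathbf C_1,\dots,\mathbf C_L$. Under $Q_\theta$, the first $n$ scores fall in distinct neighbourhoods except with probability at most $n^2/T$. When they do, $F_m$ is equivalent to $X_m\in B_m$ for all $m\le n$. Hence, by (7), for all $\theta\in V$ and all $m$ in a block $k\in\mathcal K$,
$$
\mathbb P_\theta(X_m\in B_m)\ge\epsilon\delta_m/2-n^2/T\ge\beta_k.
$$
The volume of $V$ is at most 1. So Lemma 7 and (15) give $\theta\in V$ with
$$
\sum_{k\in\mathcal K}\mathbb P_\theta(X_m\in B_m\text{ for some }m\text{ in block }k)>N+1.
$$
Therefore $\sum_kh_k(Q_\theta)>N+1-|\mathcal K|n^2/T\ge N$. Thus $Q_\theta\in\mathcal O\cap\mathcal Q_N$, and $\mathcal Q_N$ is dense. ∎
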